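# The price of discarding incomplete cases in functional conditional density estimation: a threshold at the local linear order

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what is lost when the curves whose response is missing at random are discarded before a conditional density is estimated. The risk is the mean integrated squared error, the densities are bounded and supported on $[0,1]$, and the probability of observing a response is bounded away from zero. In every such model, a minimax rate $n^{-\alpha}$ deteriorates at most to $n^{-\alpha/(1+\alpha)}$, and logarithmic rates are preserved.

We then take the Hölder class of order $\beta$ in a Hilbertian covariate and of order at most one in the response. For $\beta\le 2$, a multiscale local linear estimator built from the complete cases attains, up to a logarithmic factor, every polynomial rate available to an oracle who knows the covariate law and sees all the responses. No small ball or eigenvalue condition is needed. The same holds for every $\beta$ in finite dimension, and for $\beta\le1$ in every separable semi-metric space. For $\beta>2$ in infinite dimension, and every sufficiently small $\alpha>0$, we construct a class of covariate laws whose minimax rate is exactly $n^{-\alpha}$ with the incomplete cases and exactly $n^{-\alpha/(1+\alpha)}$ without them.

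**Mathematics Subject Classification (2020).** 62G07, 62C20, 62D10, 62R10

**Keywords.** functional data analysis, conditional density, missing at random, complete case analysis, local linear method, minimax rate

## 1. Introduction

The conditional density of a response given a curve is the basis of mode prediction and of predictive regions. In spectrometry and similar applications the curve is cheap to record, while the response requires a separate analysis and is often missing. One must then decide whether the curves without a response are worth keeping.

For a scalar predictor the answer is classical. Efromovich [12, 13] showed that regression from the complete cases alone is sharp minimax when responses are Missing At Random (MAR). Müller and Schick [25] proved a corresponding transfer of semiparametric efficiency. Chérief-Abdellatif and Näf [9] transferred posterior contraction rates when the covariate law is known.

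In functional statistics, kernel estimation of the conditional density goes back to [14], local linear methods to [3, 4, 10], and MAR responses to [15]. Almanjahie, Alahmari and Laksaci [2] combined these lines of work. They obtained pointwise rates for two $k$ nearest neighbor local linear estimators that give no weight to the incomplete cases. One relies on a second order expansion in a Hilbert space, and the other on a Hölder condition in a semi-metric space. On yogurt spectra, deletion did better than imputation, which they read as support for Efromovich's recommendation.

This leaves open whether the recommendation is correct for functional data. To decide it, one must compare deletion with every possible use of the incomplete cases. The functional minimax results of [1, 8, 23, 24] and the local polynomial bounds of [18] concern complete data. The adaptation results of [6, 19, 22] assume a manifold or a doubling-type structure. In classification, knowledge of the covariate law or abundant unlabeled data can help [11, 16]. Here, however, the incomplete cases may form only one percent of the sample.

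In this paper we answer the question at the level of rate exponents, for the integrated squared error, bounded densities and an observation probability bounded away from zero.

1. In any model, deletion turns a rate $n^{-\alpha}$ into at worst $n^{-\alpha/(1+\alpha)}$ (Theorem 1).
2. For Hölder smoothness $\beta\le2$ in a separable Hilbert space, deletion does not change the exponent, whatever the class of covariate laws. A single complete case estimator attains every polynomial oracle rate up to logarithms (Theorem 2).
3. For every $\beta>2$ in infinite dimension, there are classes of covariate laws on which the full loss allowed by Theorem 1 occurs (Theorem 3).

Thus, as a statement about all classes of covariate laws on an infinite-dimensional Hilbert space, the recommendation holds exactly in the smoothness range of the local linear method.

Several tools are borrowed. Running an estimator on all modifications of a small sample, and then selecting one output, is a device from learning theory [5, 17]. Our random cells are those of Calinescu, Karloff and Rabani [7]. Multiscale regression on local principal components appears, for manifolds, in [22]. The smooth cutoffs come from the extension theorem of Wells [28].

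Section 2 sets out the framework. Section 3 constructs the complete case estimators, and Section 4 treats $\beta>2$. Section 5 concludes. The lemmas are proved in the Appendix.

## 2. The missing data framework

Let $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\delta)\in\mathcal F\times[0,1]\times\{0,1\}$. The law $\mu$ of $X$ is called the design, and $\varphi(y|x)$ is the conditional density of $Y$. We observe $(X_i,\delta_i,\delta_iY_i)$ under the MAR condition
$$\mathbb P(\delta=1\mid X,Y)=P(X).$$
Fix $L\ge2$ and $p_0\in(0,1)$. A *model* is a nonempty set $\mathcal M$ of triples $(\mu,\varphi,P)$ such that
$$\varphi\le L,\qquad P\ge p_0. \tag{2.1}$$
Write $\|g\|_\mu^2=\int\!\int_0^1 g(x,y)^2\,dy\,d\mu(x)$ and
$$R_n^{\rm all}(\mathcal M)=\inf_{\widehat\varphi}\ \sup_{(\mu,\varphi,P)\in\mathcal M}\mathbb E\|\widehat\varphi-\varphi\|_\mu^2 .$$
The risk $R_n^{\rm cc}(\mathcal M)\ge R_n^{\rm all}(\mathcal M)$ is defined in the same way, with the infimum restricted to *complete case estimators*. These are functions of $n$ and of the list of pairs $(X_i,Y_i)$ with $\delta_i=1$. Randomization is allowed, and can be removed by averaging because the loss is convex.

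**Smoothness.** Let $\beta>0$, $s=\lceil\beta\rceil-1$ and $\gamma\in(0,1]$. For $\beta\le1$, $(\mathcal F,d)$ is any separable semi-metric space (the triangle inequality holds, but distinct points may be at distance zero). For $\beta>1$ it is a separable Hilbert space. Closed balls are written $B(z,r)$. Put
$$\|f\|_\beta=\max\Big\{\max_{0\le l\le s}\sup_x\|D^lf(x)\|,\ \sup_{d(x,x')>0}\frac{\|D^sf(x)-D^sf(x')\|}{d(x,x')^{\beta-s}}\Big\},$$
where Fréchet derivatives carry the operator norm. Let $\Phi$ be the set of continuous conditional densities such that, for all $x,y,y'$,
$$\|\varphi(y|\cdot)\|_\beta\le L,\qquad |\varphi(y|x)-\varphi(y'|x)|\le L|y-y'|^\gamma. \tag{2.2}$$
The cases $\beta\le 1$ and $\beta=2$ are uniform versions of the two settings of [2].

For a nonempty class $\mathcal D$ of designs, put $\mathcal M(\mathcal D)=\mathcal D\times\Phi\times\mathcal P$, where $\mathcal P$ consists of the continuous functions from $\mathcal F$ to $[p_0,1]$. This is a product, so no link between $\mu$ and $\varphi$ is assumed.

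The *oracle risk* $R_n^*(\mu)$ is the minimax risk over $\Phi$ when $\mu$ is known and no response is missing. For $\mu\in\mathcal D$,
$$c/n\le R_n^*(\mu)\le R_n^{\rm all}(\mathcal M(\mathcal D)). \tag{2.3}$$
The first inequality follows from the two hypotheses $1\pm c'n^{-1/2}\sin 2\pi y$.

Throughout, $c$ and $C$ are positive constants depending only on $\beta,\gamma,L,p_0$. They may also depend on the dimension in case (H3) below, and on $\alpha$ in Section 4.

**The complete cases.** Given their number, the complete cases are independent, with conditional density $\varphi$ and design $Q=P\mu/\int P\,d\mu$. By (2.1),
$$p_0\mu\le Q\le\mu/p_0. \tag{2.4}$$
The law $Q$ need not belong to $\mathcal D$, so an estimator built for $\mathcal D$ cannot simply be applied to the complete cases.

Let $k=\lfloor p_0n/6\rfloor$. By Chernoff's bound, there are fewer than $3k$ complete cases with probability at most $e^{-p_0n/8}$. In that event, or if $k=0$, the estimators of Section 3 return zero, which adds at most $C/n$ to their risk. We may therefore work with three independent *blocks* of $k$ complete cases.

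## 3. Estimation from the complete cases

### 3.1. Arbitrary regressor case

Here $\mathcal F$ is any measurable space and no smoothness is assumed.

**Theorem 1.** *For every model satisfying (2.1), and all $n\ge2$ and $m\ge1$,*
$$R_n^{\rm cc}(\mathcal M)\le C\Big(R_m^{\rm all}(\mathcal M)+\frac{m+\log n}{n}\Big), \tag{3.1}$$
*where $C$ depends only on $L$ and $p_0$.*

**Proof.** We use a standard selection bound.

**Lemma 1.** *Let $\mathcal G$ be a fixed finite set of measurable functions $\mathcal F\times[0,1]\to[0,L]$. Let $\widehat g$ minimize over $\mathcal G$ the contrast*
$$\sum_{i}\Big(\int_0^1g(X_i,y)^2dy-2g(X_i,Y_i)\Big), \tag{3.2}$$
*summed over one block. Then*
$$\mathbb E\|\widehat g-\varphi\|_\mu^2\le C\min_{g\in\mathcal G}\|g-\varphi\|_\mu^2+C\log(2|\mathcal G|)/n .$$

Put $u=\lceil8(m+\log n)/p_0\rceil$. If $u>k$, then $(m+\log n)/n\ge c$ and (3.1) is trivial. Otherwise, let $T$ be any nonrandomized estimator for sample size $m$, clipped to $[0,L]$.

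Consider a word in $\{*,0,1\}^u$ with exactly $m$ letters different from $*$. It turns the first $u$ complete cases into an incomplete sample of size $m$: the letter $*$ drops a case, $0$ keeps it and erases its response, and $1$ keeps it whole. Let $\mathcal G$ be the set of outputs of $T$ on all these samples, so that $|\mathcal G|\le3^u$.

For the analysis only, accept each of the $u$ cases with probability $p_0/P(X_i)$. An accepted case has design $\mu$ and conditional density $\varphi$, and the overall acceptance probability is at least $p_0$. Hence at least $m$ cases are accepted, except with probability $e^{-up_0/8}\le1/n$. Keep the first $m$ accepted cases and erase each response with probability $1-P(X_i)$. Given the acceptance indicators, the result has exactly the law of $m$ observations from $(\mu,\varphi,P)$, and it corresponds to one of the words. Therefore
$$\mathbb E\min_{g\in\mathcal G}\|g-\varphi\|_\mu^2\le\mathbb E\|T-\varphi\|_\mu^2+L^2/n .$$
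Apply Lemma 1 on the second block and take the infimum over $T$. ∎

Taking $m=\lceil n^{1/(1+\alpha)}\rceil$ or $m=\lceil\sqrt n\rceil$ gives the following.

**Corollary 1.** *Assume (2.1) and let $\alpha>0$. If $R_n^{\rm all}=O(n^{-\alpha})$, then $R_n^{\rm cc}=O(n^{-\alpha/(1+\alpha)})$. If $R_n^{\rm all}=O((\log n)^{-\alpha})$, then $R_n^{\rm cc}=O((\log n)^{-\alpha})$.*

### 3.2. Hilbertian and semi-metric regressor cases

In this part, one of the following conditions holds.

- **(H1)** $\mathcal F$ is a separable semi-metric space and $\beta\le1$.
- **(H2)** $\mathcal F$ is a separable Hilbert space and $1<\beta\le2$.
- **(H3)** $\mathcal F$ is a finite-dimensional Euclidean space and $\beta>0$.

For $0<r\le1$, let $b(r)$ be the least power of two that is at least $r^{-\beta/\gamma}$. Define the local regressors
$$\psi_{z,r}(x)=(s+1)^{-1/2}\big(1,v,\dots,v^{\otimes s}\big),\qquad v=(x-z)/r .$$
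Thus $\psi_{z,r}=1$ under (H1), and $\psi_{z,r}$ is the local linear regressor under (H2). We have $\|\psi_{z,r}\|\le1$ on $B(z,r)$. Every continuous polynomial $\pi$ of degree at most $s$ can be written
$$\pi=\langle\theta,\psi_{z,r}\rangle\quad\text{with}\quad\|\theta\|\le C\sup_{B(z,r)}|\pi| . \tag{3.3}$$
This is trivial under (H1). It follows from the Riesz theorem under (H2), and from the equivalence of norms under (H3).

**Random cells.** Take at most $N$ centers in $\mathcal F$, numbers $\rho,\zeta>0$ and an integer $m$, and put $\eta=\zeta/(2+2\log N)$. In one round, draw $\rho'$ uniformly from $[\rho,\rho+\zeta]$ and, independently, a uniform random order of the centers. Attach to each center $z$ the set
$$\{x:\ d(x,z)\le\rho'-\eta,\ \ d(x,z')>\rho'\text{ for all }z'\text{ preceding }z\}.$$
Perform $m$ independent rounds, and remove from each set the points covered in earlier rounds. The remaining nonempty sets are the *cells*. The round in which a cell appears is its *color*.

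**The estimator.** Let $J=\lceil(\log_2n)/(2\beta)\rceil$. For $0\le j\le J$, put $r_j=2^{-j}$ and $b_j=b(r_j)$, and let $\mathcal I_j$ be the partition of $[0,1]$ into $b_j$ equal intervals.

*Step 1: neighborhoods.* Let $\mathcal C_j$ be the family of cells whose centers are the curves of the first block, with $N=n$, $\rho=\zeta=r_j/2$ and $m=\lceil\log_2n\rceil$. Let $U_j$ be their union. Put $\mathcal A_0=\mathcal C_0$. For $j\ge1$, let $\mathcal A_j$ consist of the nonempty intersections of a cell of $\mathcal C_j$ with a cell of $\mathcal C_{j-1}$. Sets of different levels are treated as distinct. For $A\in\mathcal A_j$, put $\psi_A=\psi_{z,r_j}$, where $z$ is the center of the cell of $\mathcal C_j$ containing $A$.

*Step 2: local principal components.* On the second block, compute
$$\widehat\Sigma_A=k^{-1}\sum_i\mathbb 1_A(X_i)\,\psi_A(X_i)\otimes\psi_A(X_i).$$
Write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues, completed by zeros. Let $\widehat D_A\ge0$ be the least minimizer of $r_j^{2\beta}\lambda_{D+1}(\widehat\Sigma_A)+Db_j/n$. Let $\Pi_A$ be the projection onto the first $\widehat D_A$ eigenvectors.

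*Step 3: least squares.* Let $\mathcal G$ consist of the functions
$$\sum_{j=0}^J\sum_{A\in\mathcal A_j}\sum_{I\in\mathcal I_j}\mathbb 1_A(x)\mathbb 1_I(y)\langle\vartheta_{A,I},\psi_A(x)\rangle,$$
clipped to $[0,L]$. Each $\vartheta_{A,I}$ ranges over a $1/n$-net, of size at most $(3n^2)^{\widehat D_A}$, of the ball of radius $n$ in the range of $\Pi_A$. The estimator $\widehat\varphi_n$ minimizes (3.2) over $\mathcal G$ on the third block.

This estimator uses only the complete cases and $n,\beta,\gamma,L,p_0$.

**Theorem 2.** *Assume (H1), (H2) or (H3). For every design $\mu$, every measurable $P\ge p_0$ and every $n\ge2$,*
$$\sup_{\varphi\in\Phi}\mathbb E\|\widehat\varphi_n-\varphi\|_\mu^2\le C(\log n)^{2\beta+5}\,\overline R_n(\mu),\qquad \overline R_n(\mu)=\sum_{i\ge0}(i+1)^{6\beta+1}R^*_{2^in}(\mu). \tag{3.4}$$
*In particular, if $\alpha>0$ and $R_t^*(\mu)\le C_0t^{-\alpha}$ for all $t\ge1$, then the risk is at most $C_\alpha C_0(\log n)^{2\beta+5}n^{-\alpha}$, with $C_\alpha$ independent of $\mu$ and $P$.*

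**Proof.** For a Borel set $A\subset B(z,r)$ with $r\le 1$, and a sample size $t$, define
$$\Sigma_A=\int_A\psi_{z,r}\otimes\psi_{z,r}\,d\mu,\qquad G_t(A)=\min_{D\ge0}\Big\{r^{2\beta}\lambda_{D+1}(\Sigma_A)+\frac{D\,b(r)}t\Big\}.$$
This is the best balance of bias and variance on $A$. Since $\lambda_1(\Sigma_A)\ge\mu(A)/(s+1)$,
$$G_t(A)\ge c\min\{r^{2\beta}\mu(A),\ b(r)/t\}. \tag{3.5}$$
The proof rests on five lemmas.

**Lemma 2.** *The random cells are disjoint, and each lies within distance $\rho+\zeta$ of its center. Distinct cells of the same color are at distance at least $\eta$. A point within distance $\rho$ of some center is left uncovered with probability at most $2^{-m}$.*

**Lemma 3.** *Let $0<\eta\le r\le1$. If finitely many Borel sets $A_i\subset B(z_i,r)$ are at mutual distance at least $\eta$, then, for every $t\ge1$,*
$$\sum_iG_t(A_i)\le C(r/\eta)^{2\beta}R_t^*(\mu).$$

**Lemma 4.** *For $0\le j\le J$, we have $r_j^{2\beta}\,\mathbb E\mu(\mathcal F\setminus U_j)\le C(\log n)^{2\beta+1}\overline R_n(\mu)$.*

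**Lemma 5.** *For $A\in\mathcal A_j$, put*
$$\Gamma_A=r_j^{2\beta}\|(\mathrm{Id}-\Pi_A)\Sigma_A(\mathrm{Id}-\Pi_A)\|+\widehat D_Ab_j/n .$$
*Conditionally on Step 1, $\mathbb E\Gamma_A\le C(\log n)\,G_n(A)$.*

**Lemma 6.** *For $\varphi\in\Phi$ there are vectors $\theta_{A,I}$, $A\in\mathcal A_j$, $I\in\mathcal I_j$, with $\|\theta_{A,I}\|\le Cr_j^\beta$, such that the functions $\Delta_j=\sum_{A,I}\mathbb 1_A\mathbb 1_I\langle\theta_{A,I},\psi_A\rangle$ satisfy*
$$\Big\|\varphi-\sum_{j=0}^J\Delta_j\Big\|_\mu^2\le \frac Cn+C\sum_{j=0}^Jr_j^{2\beta}\mu(\mathcal F\setminus U_j).$$

By (2.3) we may assume that $n$ is large. Choose $\vartheta_{A,I}$ in the net within $1/n$ of $\Pi_A\theta_{A,I}$. Replacing $\theta_{A,I}$ by $\Pi_A\theta_{A,I}$ changes $\Delta_j$ by at most $C\sum_{A\in\mathcal A_j}\Gamma_A$ in squared norm. Rounding to the net changes it by at most $1/n$ pointwise, and clipping does not increase the error. Moreover,
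$$\frac{\log|\mathcal G|}{n}\le C\log n\sum_j\sum_{A\in\mathcal A_j}\Gamma_A .$$
Lemmas 1 and 6, with the Cauchy–Schwarz inequality over the $J+1\le C\log n$ levels, give
$$\mathbb E\|\widehat\varphi_n-\varphi\|_\mu^2\le\frac Cn+C\sum_jr_j^{2\beta}\,\mathbb E\mu(\mathcal F\setminus U_j)+C\log n\sum_j\mathbb E\sum_{A\in\mathcal A_j}\Gamma_A .$$
The first two terms are controlled by (2.3) and Lemma 4.

For the third, color each $A\in\mathcal A_j$ by the colors of the cells that define it. There are at most $C(\log n)^2$ colors. By Lemma 2, sets of equal color are at distance at least $cr_j/\log n$. Lemma 3 then gives
$$\sum_{A\in\mathcal A_j}G_n(A)\le C(\log n)^{2\beta+2}R_n^*(\mu).$$
Lemma 5 and the sum over $j$ bound the third term by $C(\log n)^{2\beta+5}R_n^*(\mu)$. ∎

The oracle knows $\mu$. So, under (H1), (H2) or (H3), even an unlimited supply of additional curves without responses cannot improve the exponent of a polynomial rate.

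## 4. Beyond the local linear range

In this section $\mathcal F$ is an infinite-dimensional separable Hilbert space and $\beta>2$. Put
$$\beta'=\min(\beta,3),\qquad\nu=1+\frac1{2\gamma},\qquad\alpha_0=\frac{\beta'-2}{9+\nu\beta'},\qquad\kappa=\frac{1-p_0}{1+p_0},$$
and fix $\alpha\in(0,\alpha_0]$.

### 4.1. Construction of the designs

Each design consists of two groups of curves. Every density in $\Phi$ is nearly constant in $x$ on each group, but a quadratic form distinguishes the groups. The positions of the sampled curves say little about group membership. Their frequencies reveal it, and a MAR mechanism can erase this information from the complete cases.

We first need a short list of unit vectors that rarely overlap, and on which all bounded quadratic forms are nearly constant.

**Lemma 7.** *Let $q$ and $W\ge q^3$ be positive integers, let $K=q^3W$, and let $(e_{l,a})$ be the canonical basis of $\mathbb R^{q\times W}$. There are indices $a(u,l)\in\{1,\dots,W\}$ such that the vectors*
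$$v_u=q^{-1/2}\sum_{l=1}^qe_{l,a(u,l)},\qquad1\le u\le K,$$
*have the following properties. Here $U,U'$ are independent and uniform on $\{1,\dots,K\}$, and $C$ is an absolute constant.*

(a) *$\mathbb E\langle g,v_U\rangle^2\le Cq^{-3}$ whenever $\|g\|\le1$.*

(b) *$\operatorname{Var}\langle Hv_U,v_U\rangle\le C/q$ for every matrix $H$ of operator norm at most one.*

(c) *$\mathbb P(\langle v_U,v_{U'}\rangle\ne0)\le Cq/W$.*

For each *level* $j\ge1$, put
$$r=2^{-j},\qquad q=r^{-2},\qquad M=\lceil r^{-4/\alpha}\rceil,\qquad W=Mq^6,\qquad K=Mq^9,$$
and fix indices as in Lemma 7. Fix a unit vector $e_0\in\mathcal F$, common to all levels, and orthonormal vectors $e_{l,a,\pm1}$ orthogonal to it. To each *tag* $(i,\epsilon)\in\{1,\dots,M\}\times\{\pm1\}$, assign a distinct number $t_{i,\epsilon}\in(r^6/2,r^6]$. For $\xi\in\{\pm1\}^{q\times W}$ and $\sigma=\pm1$, put
$$v_u^{\xi,\sigma}=q^{-1/2}\sum_{l=1}^qe_{l,\,a(u,l),\,\sigma\xi_{l,a(u,l)}} .$$
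For fixed $\xi$ and $\sigma$, this list is the image of $(v_u)$ under a linear isometry.

For $\omega\in\{\pm1\}^M$, let $\mu_{j,\omega,\xi}$ be the law of
$$X=t_{i,\epsilon}\,e_0+r\,v_U^{\xi,\,\epsilon\omega_i}, \tag{4.1}$$
where the tag $(i,\epsilon)$ has probability $(1+\kappa\epsilon\omega_i)/(2M)$, and $U$ is uniform and independent of the tag. We call $\sigma=\epsilon\omega_i$ the *group* of $X$. The level and the tag can be read from $\langle X,e_0\rangle$.

Let $\mathcal D_\alpha$ be the class of all the $\mu_{j,\omega,\xi}$. It does not depend on $n$. All its members are supported by one compact subset of the unit ball.

### 4.2. The two minimax rates

**Theorem 3.** *Let $\mathcal F$ be an infinite-dimensional separable Hilbert space, $\beta>2$, $p_0\in(0,1)$ and $0<\alpha\le\alpha_0$. Then*
$$R_n^{\rm all}(\mathcal M(\mathcal D_\alpha))\asymp n^{-\alpha},\qquad R_n^{\rm cc}(\mathcal M(\mathcal D_\alpha))\asymp n^{-\alpha/(1+\alpha)} .$$

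**Proof.** Two of the four bounds are given by the next lemmas.

**Lemma 8.** *$R_n^{\rm all}(\mathcal M(\mathcal D_\alpha))\le Cn^{-\alpha}$.*

**Lemma 9.** *$R_n^{\rm cc}(\mathcal M(\mathcal D_\alpha))\ge cn^{-\alpha/(1+\alpha)}$.*

Lemma 8 and Corollary 1 give the upper bound on $R_n^{\rm cc}$. For the remaining bound, combine Lemma 9 with (3.1) at $n=\lceil\Lambda m^{1+\alpha}\rceil$, where $\Lambda\ge2$:
$$c\,\Lambda^{-\alpha/(1+\alpha)}m^{-\alpha}\le CR_m^{\rm all}+C\,\frac{\log\Lambda}{\Lambda}\,m^{-\alpha}.$$
For a large constant $\Lambda$, this yields $R_m^{\rm all}\ge cm^{-\alpha}$. ∎

In this model, a risk $\varepsilon$ requires a sample size of order $\varepsilon^{-1/\alpha}$ if the incomplete cases are kept, and of order $\varepsilon^{-1-1/\alpha}$ if they are discarded. This holds, for example, with $p_0=0.99$.

Define the *exponent* of a sequence of risks $R_n$ as $\sup\{\alpha\ge0:R_n=O(n^{-\alpha})\}$. Theorems 2 and 3, together with (2.3), give the following dichotomy.

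**Corollary 2.** *Let $\mathcal F$ be a separable Hilbert space. The risks $R_n^{\rm cc}(\mathcal M(\mathcal D))$ and $R_n^{\rm all}(\mathcal M(\mathcal D))$ have the same exponent for every class $\mathcal D$ if and only if $\beta\le2$ or $\dim\mathcal F<\infty$.*

## 5. Conclusion and prospects

Under condition (2.1) and for the integrated squared error, deletion of the incomplete cases always preserves logarithmic rates. On the Hölder classes (2.2), it also preserves polynomial rates up to logarithms when $\beta\le2$. For $\beta>2$ in infinite dimension it can change the exponent from $\alpha$ to $\alpha/(1+\alpha)$, and no model loses more.

The results have limits that suggest further work. The designs of Theorem 3 are built for the purpose, their exponents are small, and the propensities used against them are continuous but not equicontinuous. It would be useful to determine the largest possible loss for $\alpha>\alpha_0$, and under a smoothness condition on $P$. The estimator of Theorem 2 minimizes over a large finite set, so we make no claim about its computational cost, and we have not optimized the logarithmic factor. Pointwise loss, dependent curves and censored responses are not covered.

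## References

[1] B. Adcock, G. Maier and R. Parhi, *Towards sharp minimax risk bounds for operator learning*, arXiv:2512.17805, 2025.

[2] I.M. Almanjahie, W.M. Alahmari and A. Laksaci, *The k nearest neighbors local linear estimator of functional conditional density when there are missing data*, Hacet. J. Math. Stat. **51** (3), 914-931, 2022.

[3] A. Baíllo and A. Grané, *Local linear regression for functional predictor and scalar response*, J. Multivariate Anal. **100** (1), 102-111, 2009.

[4] J. Barrientos-Marin, F. Ferraty and P. Vieu, *Locally modelled regression and functional data*, J. Nonparametr. Stat. **22** (5), 617-632, 2010.

[5] S. Ben-David, A. Bie, G. Kamath and T. Lechner, *Distribution learnability and robustness*, Adv. Neural Inf. Process. Syst. **36**, 2023.

[6] P.J. Bickel and B. Li, *Local polynomial regression on unknown manifolds*, IMS Lecture Notes Monogr. Ser. **54**, 177-186, 2007.

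[7] G. Calinescu, H. Karloff and Y. Rabani, *Approximation algorithms for the 0-extension problem*, SIAM J. Comput. **34** (2), 358-372, 2005.

[8] G. Chagny and A. Roche, *Adaptive and minimax estimation of the cumulative distribution function given a functional covariate*, Electron. J. Stat. **8**, 2352-2404, 2014.

[9] B.-E. Chérief-Abdellatif and J. Näf, *Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach*, arXiv:2603.23449, 2026.

[10] J. Demongeot, A. Laksaci, F. Madani and M. Rachdi, *Functional data: local linear estimation of the conditional density and its application*, Statistics **47** (1), 26-44, 2013.

[11] R.M. Dudley, S.R. Kulkarni, T. Richardson and O. Zeitouni, *A metric entropy bound is not sufficient for learnability*, IEEE Trans. Inform. Theory **40** (3), 883-885, 1994.

[12] S. Efromovich, *Nonparametric regression with responses missing at random*, J. Statist. Plann. Inference **141** (12), 3744-3752, 2011.

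[13] S. Efromovich, *Missing and Modified Data in Nonparametric Estimation: With R Examples*, CRC Press, 2018.

[14] F. Ferraty, A. Laksaci and P. Vieu, *Estimating some characteristics of the conditional distribution in nonparametric functional models*, Stat. Inference Stoch. Process. **9** (1), 47-76, 2006.

[15] F. Ferraty, M. Sued and P. Vieu, *Mean estimation with data missing at random for functional covariables*, Statistics **47** (4), 688-706, 2013.

[16] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner, *When can unlabeled data improve the learning rate?*, Conference on Learning Theory, 2019.

[17] M. Hopkins, D.M. Kane, S. Lovett and G. Mahajan, *Realizable learning is all you need*, Conference on Learning Theory, 2022.

[18] M. Jirak, A. Kneip, A. Meister and M. Pahl, *Nonparametric local polynomial regression for functional covariates*, arXiv:2504.05819, 2025.

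[19] S. Kpotufe, *k-NN regression adapts to local intrinsic dimension*, Adv. Neural Inf. Process. Syst. **24**, 2011.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[21] T. Liang, A. Rakhlin and K. Sridharan, *Learning with square loss: localization through offset Rademacher complexity*, Conference on Learning Theory, 2015.

[22] W. Liao, M. Maggioni and S. Vigogna, *Multiscale regression on unknown manifolds*, Math. Eng. **4** (4), 2022.

[23] A. Mas, *Lower bound in regression for functional data by representation of small ball probabilities*, Electron. J. Stat. **6**, 1745-1778, 2012.

[24] A. Meister, *Optimal classification and nonparametric regression for functional data*, Bernoulli **22** (3), 1729-1744, 2016.

[25] U.U. Müller and A. Schick, *Efficiency transfer for regression models with responses missing at random*, Bernoulli **23** (4A), 2693-2719, 2017.

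[26] J.A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. **12** (4), 389-434, 2012.

[27] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[28] J.C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geom. **8**, 135-152, 1973.

## Appendix

We use one testing fact twice. If two laws have Kullback divergence at most $1/2$, then by Pinsker's inequality every test between them has average error probability at least $1/4$ [27, Chapter 2].

**Proof of Lemma 1.** For a complete case $(X,Y)$, put
$$Z_g=\int_0^1(g^2-\varphi^2)(X,y)\,dy-2(g-\varphi)(X,Y).$$
Then $\mathbb EZ_g=e_g:=\|g-\varphi\|_Q^2$, $|Z_g|\le C$ and $\mathbb EZ_g^2\le Ce_g$. For a small constant $\tau>0$, it follows that
$$\mathbb Ee^{\pm\tau(Z_g-e_g)}\le e^{\tau^2\mathbb EZ_g^2}\le e^{\tau e_g/2}.$$
Let $\bar Z_g$ be the block average and $\Xi=\max_g(|\bar Z_g-e_g|-e_g/2)$. Then $\mathbb Ee^{\tau k\Xi}\le2|\mathcal G|$, so $\mathbb E\Xi\le\log(2|\mathcal G|)/(\tau k)$. For each $g\in\mathcal G$,
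$$e_{\widehat g}/2\le\bar Z_{\widehat g}+\Xi\le\bar Z_g+\Xi\le3e_g/2+2\Xi .$$
Take expectations and use (2.4). ∎

**Proof of Lemma 2.** Suppose that $z$ precedes $z'$ in a round, and that $x$ and $x'$ lie in their respective sets. Then $d(x,z)\le\rho'-\eta$ and $d(x',z)>\rho'$, so $d(x,x')>\eta$. Disjointness across rounds and the bound on the radius hold by construction.

Now let $x$ be within $\rho$ of some center, and sort the centers by their distances $d_1\le d_2\le\cdots$ to $x$. If a round does not cover $x$, then for some $i$ the $i$-th center is the first one, in the random order, within $\rho'$ of $x$, and $d_i\le\rho'<d_i+\eta$. In particular it precedes the centers $1,\dots,i-1$. The total probability of this is at most $\sum_{i\le N}\eta/(\zeta i)\le1/2$. The rounds are independent. ∎

**Proof of Lemma 3.** *Cutoffs.* There are functions $\chi_i$, equal to $1$ on $A_i$ and to $0$ at distance at least $\eta/3$ from $A_i$, such that
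$$\|D^l\chi_i\|\le C\eta^{-l}\quad(0\le l\le s),\qquad\operatorname{Lip}(D^s\chi_i)\le C\eta^{-s-1}. \tag{A.1}$$
Under (H1), take $(1-3d(\cdot,A_i)/\eta)_+$. Under (H3), mollify the indicator of the $\eta/6$-neighborhood of $A_i$ at scale $\eta/6$.

Under (H2), we use the following case of Wells' theorem [28]. If $f$ is defined on a closed subset $E$ of a Hilbert space and $|f(x)-f(x')|\le\Lambda\|x-x'\|^2/4$ on $E$, then $f$ has a differentiable extension whose gradient is $\Lambda$-Lipschitz and vanishes on $E$. Apply it on $E=\overline{A_i}\cup\{d(\cdot,A_i)\ge\eta/3\}$, with values $1$ and $0$ and $\Lambda=36/\eta^2$. Every point is within $\eta/3$ of $E$, so (A.1) follows.

Let $\|\theta_i\|\le\eta^\beta$, $\psi_i=\psi_{z_i,r}$ and $f=\sum_i\chi_i\langle\theta_i,\psi_i\rangle$. The $i$-th summand is supported in $B(z_i,2r)$, where the $l$-th derivative of its polynomial factor is at most $C\eta^{\beta}r^{-l}\le C\eta^{\beta-l}$. The supports are at mutual distance at least $\eta/3$. By the product rule, $\|D^lf\|\le C\eta^{\beta-l}$ for $l\le s$, and $\operatorname{Lip}(D^sf)\le C\eta^{\beta-s-1}$. Since $\min(\eta^{\beta-s},\eta^{\beta-s-1}h)\le h^{\beta-s}$ for $h>0$, we get
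$$|f|\le C\eta^\beta,\qquad\|f\|_\beta\le C. \tag{A.2}$$

*Choice of dimensions.* Write $b=b(r)$ and $g_i(D)=\min\{r^{2\beta}\lambda_D(\Sigma_{A_i}),Db/t\}$, with $g_i(0)=0$. Let $D'$ be the largest positive integer with $r^{2\beta}\lambda_{D'}(\Sigma_{A_i})\ge D'b/t$, or $0$ if there is none. Then $G_t(A_i)\le g_i(D'+1)+g_i(D')$. So there is $D_i\ge1$ with $g_i:=g_i(D_i)\ge G_t(A_i)/2$. Discard the indices with $g_i=0$.

*The hypercube.* Let $(\lambda_{i,p},\theta_{i,p})_{p\ge1}$ be the ordered eigenvalues and orthonormal eigenvectors of $\int\chi_i^2\,\psi_i\otimes\psi_i\,d\mu$. This operator dominates $\Sigma_{A_i}$, so $g_i\le r^{2\beta}\lambda_{i,p}$ for $p\le D_i$. For $p\le D_i$ and each of the $b$ equal subintervals $I$ of $[0,1]$, put
$$h_{i,p,I}(x,y)=c_0\Big(\frac\eta r\Big)^\beta\Big(\frac{g_i}{D_i\lambda_{i,p}}\Big)^{1/2}\chi_i(x)\langle\theta_{i,p},\psi_i(x)\rangle\,\sqrt2\sin(2\pi by)\,\mathbb 1_I(y).$$
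These functions are orthogonal, and
$$\|h_{i,p,I}\|_\mu^2=c_0^2(\eta/r)^{2\beta}\frac{g_i}{D_ib}\le \frac{c_0^2}t .$$

For signs $\omega$, let $\varphi_\omega=1+\sum\omega_{i,p,I}h_{i,p,I}$. For fixed $i$ and $y$, the vector paired with $\chi_i\psi_i$ has norm at most $\sqrt2c_0\eta^\beta$. So (A.2) gives $|\varphi_\omega-1|\le Cc_0\eta^\beta$ and $\|\varphi_\omega(y|\cdot)-1\|_\beta\le Cc_0$. As a function of $y$, $\varphi_\omega$ has integral one and is $Cc_0\eta^\beta b$-Lipschitz. Its $\gamma$-Hölder constant is therefore at most $Cc_0\eta^\beta b^\gamma\le Cc_0$. For a small constant $c_0\le1/4$, we obtain $\varphi_\omega\in\Phi$ and $\varphi_\omega\ge1/2$.

We conclude by Assouad's argument. Two sign vectors that differ at one place give laws of $t$ observations with Kullback divergence at most $8t\|h_{i,p,I}\|_\mu^2\le1/2$. Under the uniform prior, the coefficient of $\widehat\varphi-1$ on $h_{i,p,I}$ thus has the wrong sign with probability at least $1/4$, for any estimator $\widehat\varphi$. By Bessel's inequality,
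$$R_t^*(\mu)\ge\frac14\sum_{i,p,I}\|h_{i,p,I}\|_\mu^2=\frac{c_0^2}4\Big(\frac\eta r\Big)^{2\beta}\sum_ig_i .\qquad∎$$

**Proof of Lemma 4.** Write $r=r_j$ and $b=b_j$. We have no prior bound on the number of balls needed to cover most of $\mu$. We therefore start from an arbitrary finite cover and thin it repeatedly, enlarging the radius slightly each time. Put
$$\zeta_i=\frac r{16(i+1)^2},\qquad\rho_i=\frac r8+\sum_{l\ge i}\zeta_l\le\frac r4,\qquad t_i=2^in .$$
By separability, there are an integer $i_0\ge1$ and a set $S_{i_0}$ such that $|S_{i_0}|\le t_{i_0}$ and $\mu\{d(\cdot,S_{i_0})>r/8\}\le1/n$.

Suppose that $S_{i+1}$ is defined and $|S_{i+1}|\le t_{i+1}$. Form random cells with these centers and with $N=t_{i+1}$, $\rho=\rho_{i+1}$, $\zeta=\zeta_i$, $m=\lceil\log_2t_i\rceil$. By Lemma 2, some realization covers $\{d(\cdot,S_{i+1})\le\rho_{i+1}\}$ up to a set of mass at most $1/t_i$. Fix such a realization.

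Call a cell $A$ *heavy* if $r^{2\beta}\mu(A)\ge b/t_i$, and *light* otherwise. Let $S_i$ be the set of centers of the heavy cells. These cells are disjoint and have mass at least $1/t_i$, so $|S_i|\le t_i$.

Here $m\le C(i+1)\log n$ and $r/\eta\le C(i+1)^3\log n$. Lemma 3, applied to each color at sample size $t_i$, and (3.5) give
$$\frac{|S_i|\,b}{t_i}+r^{2\beta}\sum_{A\text{ light}}\mu(A)\le C(i+1)^{6\beta+1}(\log n)^{2\beta+1}R_{t_i}^*(\mu). \tag{A.3}$$
Each heavy cell lies within $\rho_i$ of $S_i$. Hence, with $d(\cdot,\emptyset)=\infty$,
$$\mu\{d(\cdot,S_i)>\rho_i\}\le\mu\{d(\cdot,S_{i+1})>\rho_{i+1}\}+\frac1{t_i}+\sum_{A\text{ light}}\mu(A).$$
Sum over $i=i_0-1,\dots,0$, and use (A.3) and (2.3). This gives a bound that does not involve $i_0$:
$$\frac{|S_0|}n+r^{2\beta}\mu\{d(\cdot,S_0)>r/4\}\le C(\log n)^{2\beta+1}\overline R_n(\mu). \tag{A.4}$$

Finally, let $B_z=B(z,r/4)$ for $z\in S_0$. By (2.4), $B_z$ contains no curve of the first block with probability at most $e^{-kp_0\mu(B_z)}$. If it contains one, each of its points is within $r/2$ of a center of $\mathcal C_j$, and lies outside $U_j$ with conditional probability at most $1/n$. Since $ve^{-kp_0v}\le1/(kp_0)$ for $v\ge0$,
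$$\mathbb E\mu(\mathcal F\setminus U_j)\le\mu\{d(\cdot,S_0)>r/4\}+\frac{|S_0|}{kp_0}+\frac1n .$$
The lemma follows from (A.4) and (2.3). ∎

**Proof of Lemma 5.** Write $\widehat\Sigma=\widehat\Sigma_A=k^{-1}\sum_iV_i$ and $\Sigma=\mathbb E\widehat\Sigma$. Each $V_i$ has rank at most one, and $0\preceq V_i\preceq\mathrm{Id}$. Put $\lambda^+(S)=\sup_{\|\theta\|\le1}\langle S\theta,\theta\rangle$ and
$$\tau=\lambda^+(\Sigma-2\widehat\Sigma)+\lambda^+(\widehat\Sigma-2\Sigma).$$

We bound $\mathbb E\tau$ by symmetrization with an offset, as in [21]. Let $\widehat\Sigma'$ be an independent copy of $\widehat\Sigma$. By Jensen's inequality, $\mathbb E\tau\le2\mathbb E\lambda^+(\widehat\Sigma'-2\widehat\Sigma)$. Exchange each $V_i$ with its copy independently with probability $1/2$, and use the subadditivity of $\lambda^+$. This gives
$$\mathbb E\tau\le\frac4k\,\mathbb E\lambda^+\Big(\sum_i\varepsilon_iV_i\Big),$$
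where the $\varepsilon_i$ are independent and uniform on $\{1,-2\}$.

Condition on the $V_i$, which act on a space of dimension at most $k$. For independent bounded symmetric random matrices $Z_i$, Lemma 3.4 of [26] states that
$$\mathbb E\operatorname{tr}\exp\sum_iZ_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{Z_i}.$$
For $0\le v\le4/9$ we have $\mathbb Ee^{v\varepsilon_i}=e^{-v/2}\cosh(3v/2)\le1$. With $Z_i=\frac49\varepsilon_iV_i$, we get $\mathbb E\exp\lambda^+(\sum_iZ_i)\le k+1$. Therefore $\mathbb E\tau\le9\log(k+1)/k$.

By (2.4), $\Sigma_A\preceq p_0^{-1}(2\widehat\Sigma+\tau\,\mathrm{Id})$ and $\widehat\Sigma\preceq2p_0^{-1}\Sigma_A+\tau\,\mathrm{Id}$. The definition of $\widehat D_A$ and the min-max principle give
$$\Gamma_A\le C\min_D\{r_j^{2\beta}\lambda_{D+1}(\widehat\Sigma)+Db_j/n\}+C\tau\le C\,G_n(A)+C\tau .$$
On the other hand, comparison with $D=0$ gives $\widehat D_Ab_j/n\le r_j^{2\beta}\operatorname{tr}\widehat\Sigma$. Since $\|\Sigma_A\|\le\mu(A)$ and $\mathbb E\operatorname{tr}\widehat\Sigma\le\mu(A)/p_0$, we also have $\mathbb E\Gamma_A\le Cr_j^{2\beta}\mu(A)$. Together,
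$$\mathbb E\Gamma_A\le C\,G_n(A)+C\min\{r_j^{2\beta}\mu(A),(\log n)/n\},$$
and (3.5) concludes the proof. ∎

**Proof of Lemma 6.** Let $T_{z,y}$ be the Taylor polynomial of degree $s$ of $\varphi(y|\cdot)$ at $z$. Then $|\varphi(y|x)-T_{z,y}(x)|\le L\,d(x,z)^\beta$ for all $x$. Let $y_I$ be the midpoint of $I$. For $x$ in a cell of $\mathcal C_j$ with center $z$, and $y\in I\in\mathcal I_j$, put $T_j(x,y)=T_{z,y_I}(x)$. Since $b_j^{-\gamma}\le r_j^\beta$, we have $|\varphi-T_j|\le2Lr_j^\beta$ on $U_j$. Define
$$\Delta_0=T_0\mathbb 1_{U_0},\qquad\Delta_j=(T_j-T_{j-1})\mathbb 1_{U_j\cap U_{j-1}}\quad(j\ge1).$$

Let $j\ge1$, $A\in\mathcal A_j$ and $I\in\mathcal I_j$. On $A\times I$, $\Delta_j$ equals the polynomial $T_{z,y_I}-T_{z',y_{I'}}$, where $d(z,z')\le3r_j$ and $I\subset I'\in\mathcal I_{j-1}$. By the Taylor bound and (2.2), this polynomial is bounded by $Cr_j^\beta$ on the whole ball $B(z,r_j)$. The same is true of $T_{z,y_I}$ when $j=0$. So (3.3) provides the vectors $\theta_{A,I}$.

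Given $x$, let $j^*$ be the first $j\le J$ with $x\notin U_j$, or $J+1$ if there is none. The sum $\sum_{j<j^*}\Delta_j$ equals $T_{j^*-1}$, or $0$ when $j^*=0$. The later terms contribute at most $C2^{-j^*\beta}$. Hence $|\varphi-\sum_j\Delta_j|\le C2^{-j^*\beta}$ at $x$. Square, integrate and use $r_J^{2\beta}\le1/n$. ∎

**Proof of Lemma 7.** Draw all the indices independently and uniformly, so that the $v_u$ are independent copies of a unit vector $v$. By Markov's inequality, it suffices to prove each bound in expectation over the indices, with the suprema over $g$ and $H$ taken inside the expectation.

(a) By the Cauchy–Schwarz inequality, $\mathbb E\langle g,v\rangle^2\le\|g\|^2/W$. The matrix $K^{-1}\sum_uv_u\otimes v_u$ has expected Hilbert–Schmidt distance at most $K^{-1/2}$ from its mean. Finally, $1/W+K^{-1/2}\le2q^{-3}$.

(b) Put
$$f_H(v)=\langle Hv,v\rangle=q^{-1}\sum_{l,l'}H_{(l,a_l),(l',a_{l'})}\in[-1,1].$$
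The terms with $l=l'$ are independent, and their contribution has variance at most $1/q$. For $l\ne l'$, the entry has second moment at most $1/W$, because each row of $H$ has norm at most one. Hence $\operatorname{Var}f_H(v)\le2/q+2q^2/W\le4/q$.

Since $\|H\|_{\rm HS}\le\sqrt{qW}$, independent Rademacher signs $\varepsilon_u$ satisfy
$$\mathbb E\sup_H\Big|\frac1K\sum_u\varepsilon_uf_H(v_u)\Big|\le\sqrt{qW}\ \mathbb E\Big\|\frac1K\sum_u\varepsilon_uv_u\otimes v_u\Big\|_{\rm HS}\le\sqrt{\frac{qW}K}=\frac1q .$$
By the contraction principle [20, Theorem 4.12], composition with a $2$-Lipschitz function vanishing at zero multiplies this bound by at most $4$. This applies to $f_H^2$. By symmetrization, the empirical means of $f_H$ and $f_H^2$ have expected uniform deviation at most $C/q$ from their means. This proves (b).

(c) The expected probability is at most $1/K+q/W$. ∎

**Proof of Lemma 8.** Let $n\ge2$, $\mu=\mu_{j,\omega,\xi}$, $\varphi\in\Phi$ and $P\in\mathcal P$. The level $j$ is known from $X_1$. Split the sample into two halves.

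*Histograms on classes.* Suppose that the support is partitioned, independently of the second half, into $N\le8n^{1-\nu\alpha}$ classes. On each class $S$, use the histogram with $h=\lceil n^{\alpha/(2\gamma)}\rceil$ bins of the $N_S$ observed responses of the second half whose curves lie in $S$. Use zero if $N_S=0$.

Given $N_S$, these responses are independent, with the $\gamma$-Hölder density $\bar\varphi_S=Q(S)^{-1}\int_S\varphi(\cdot|x)\,dQ(x)$. The histogram estimates $\bar\varphi_S$ with mean integrated squared error at most $L^2h^{-2\gamma}+Ch/(N_S+1)$. The count $N_S$ is binomial, so $\mathbb E(N_S+1)^{-1}\le C/(n\mu(S))$. By (2.4), the risk is at most
$$C\inf_g\|\varphi-g\|_\mu^2+Ch^{-2\gamma}+ChN/n\ \le\ C\inf_g\|\varphi-g\|_\mu^2+Cn^{-\alpha}, \tag{A.5}$$
where $g$ ranges over the functions of $y$ and of the class of $x$.

Put $n_1=r^{-2\beta'/\alpha}$. The condition $\alpha\le\alpha_0$ gives $\nu\alpha<1$ and
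$$K\le2r^{-4/\alpha-18}\le2n_1^{1-\nu\alpha}. \tag{A.6}$$
We choose the classes according to $n$. None of the three rules requires knowledge of $\omega$ or $\xi$.

*Case $n>r^{-12/\alpha}$.* Take the atoms of $\mu$ as classes. Since $n\ge n_1^2$, (A.6) shows that there are at most $2MK\le2K^2\le8n^{1-\nu\alpha}$ of them. The infimum in (A.5) is zero.

*Case $n_1<n\le r^{-12/\alpha}$.* Put two curves in the same class if their difference is a multiple of $e_0$. There are at most $2K\le4n^{1-\nu\alpha}$ classes. The infimum in (A.5) is at most $L^2r^{12}\le L^2n^{-\alpha}$.

*Case $n\le n_1$.* Taylor's formula at the origin gives, for the curve (4.1) with $v=v_U^{\xi,\sigma}$,
$$\varphi(y|X)=\varphi(y|0)+r\langle g_y,v\rangle+\tfrac12r^2\langle H_yv,v\rangle+O(r^{\beta'}),\qquad\|g_y\|,\|H_y\|\le L .$$
Let $m_\sigma(y)$ be the mean of $\varphi(y|X)$ over group $\sigma$. By Lemma 7(a) and (b), with $q=r^{-2}$,
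$$\|\varphi-m_{\sigma(\cdot)}\|_\mu^2\le Cr^{2\beta'}\le Cn^{-\alpha},\qquad|m_{+1}-m_{-1}|\le Cr^2 .$$

Let $\widehat\omega_i$ be the sign of the number of curves with tag $(i,+1)$ minus the number with tag $(i,-1)$, ties being broken arbitrarily. Here we count all the $n'$ curves of the first half, *including the incomplete cases*. This difference has mean $n'\kappa\omega_i/M$ and variance at most $n'/M$. By Chebyshev's inequality,
$$\mathbb P(\widehat\omega_i\ne\omega_i)\le\min(1,CM/n)\le C(M/n)^\alpha .$$
Use the two classes defined by the value of $\epsilon\widehat\omega_i$, and take $g=m_{\epsilon\widehat\omega_i}$ in (A.5). Then
$$\mathbb E\|\varphi-g\|_\mu^2\le Cn^{-\alpha}+Cr^4(M/n)^\alpha\le Cn^{-\alpha}.\qquad∎$$

**Proof of Lemma 9.** By (2.3) we may assume that $n$ is large. Take the first level $j$ with $n\le Mr^{-4}$. Then $j\to\infty$ with $n$, and $r^4\ge cn^{-\alpha/(1+\alpha)}$. Give $(\omega,\xi)$ the uniform prior, and associate with $\mu_{j,\omega,\xi}$ the following propensity and density.

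*The propensity.* On the tag $(i,\epsilon)$, put
$$P=\frac{1-\kappa}{1+\kappa\epsilon\omega_i}\in\{p_0,1\}.$$
Piecewise linear interpolation in $\langle x,e_0\rangle$, constant beyond the extreme tags, makes $P$ a member of $\mathcal P$. Under $Q$, the tag and the index $U$ are independent and uniform, whatever $(\omega,\xi)$. The number of complete cases is binomial with parameters $n$ and $1-\kappa$, so its law does not depend on $(\omega,\xi)$ either. It therefore suffices to bound the risk of estimators that receive $n$ complete cases.

*The density.* Let $H_\xi$ act as multiplication by $\sigma$ on $e_{l,a,\sigma\xi_{l,a}}$, and as zero on the orthogonal complement of these vectors. Fix a smooth compactly supported function $\chi$ equal to $1$ on $[0,1]$, and let $w(y)=\sqrt2\sin2\pi y$. Put
$$\varphi_\xi(y|x)=1+c_0\,\chi(\|x\|^2)\langle H_\xi x,x\rangle\,w(y).$$
Since $\|H_\xi\|=1$, the derivatives of each order are bounded uniformly in $\xi$ and $j$. So $\varphi_\xi\in\Phi$ and $\varphi_\xi\ge1/2$ for a small constant $c_0\le1/8$. On group $\sigma$, the density equals $1+c_0\sigma r^2w(y)$.

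*Reduction to guessing a group.* Draw one more curve $X_0$ from $Q$. Given an estimator $\widehat\varphi$, guess the group of $X_0$ by the sign of $\int\widehat\varphi(y|X_0)w(y)\,dy$. A wrong guess implies $\int(\widehat\varphi-\varphi_\xi)^2(y|X_0)\,dy\ge c_0^2r^4$. By (2.4),
$$R_n^{\rm cc}\ge p_0c_0^2r^4\inf_{\widehat\varphi}\mathbb P(\text{wrong guess}). \tag{A.7}$$

*The guess cannot be reliable.* Let $(i_p,\epsilon_p,U_p)$, $0\le p\le n$, be the tags and indices of the $n+1$ curves. They are independent of $(\omega,\xi)$. Put $T=\{p:i_p=i_0\}$. Let $\mathcal E$ be the event that $|T|-1\le4n/M$ and that $\langle v_{U_p},v_{U_{p'}}\rangle=0$ for all $p\in T$ and $p'\notin T$. By Markov's inequality, Lemma 7(c) and $n\le Mq^2$,
$$\mathbb P(\mathcal E^c)\le\frac14+\Big(1+\frac nM\Big)n\,\frac{Cq}{W}\le\frac14+\frac Cq\le\frac12$$
for large $n$.

Condition on tags and indices in $\mathcal E$. Reverse the sign $\omega_{i_0}$, together with every sign $\xi_{l,a}$ such that $a=a(U_p,l)$ for some $p\in T$. This involution preserves the prior. It leaves all $n+1$ curves unchanged. Indeed, for $p\in T$ both factors of each product $\omega_{i_p}\xi_{l,a(U_p,l)}$ are reversed, while for $p\notin T$ neither is. It reverses the groups of exactly the curves in $T$, among them $X_0$.

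Only the laws of the $|T|-1$ observed responses in $T$ change. Their total Kullback divergence is at most
$$(4n/M)\cdot8c_0^2r^4\le32c_0^2\le1/2 .$$
So, on each pair of parameters exchanged by the involution, the guess is wrong with average probability at least $1/4$. Hence $\mathbb P(\text{wrong guess})\ge1/8$, and (A.7) gives $R_n^{\rm cc}\ge cr^4\ge cn^{-\alpha/(1+\alpha)}$. ∎
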